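\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbD}{\mathbb D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\epsilon}
\newcommand{\hx}{\hat\xi_n}

\title{Exact Asymptotics for Variational Bayesian Solutions of Chance-Constrained System Design Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider design problems whose constraints must hold jointly with a prescribed probability under a variational posterior. Earlier work gives consistency in probability for one constraint, and a polynomial bound on the probability of accepting an infeasible design. For independent data and any number of constraints, we prove almost sure consistency. For regular models and Gaussian or mean-field families, we obtain almost sure expansions of the optimal value and the optimizer. These give limit laws, laws of the iterated logarithm, and the limiting probability that the chosen design is feasible. That probability equals the nominal level for the exact posterior, but can be arbitrarily close to zero under a mean-field approximation. We also prove a sub-Gaussian bound for every sample size. In exponential families we find the exact exponent for accepting an infeasible design, and show that no consistent rule has a better one.
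\end{abstract}

\section{Introduction}

Many design problems have the form
\begin{align*}\tag{TP}
\text{minimize}&\quad f(x,\xi_0)\\
\text{s.t.}&\quad g(x,\xi_0)\le 0,\quad x\in\cX,
\end{align*}
where $\cX\subset\R^p$, $g=(g_1,\dots,g_m)$, and the parameter $\xi_0\in\Theta\subseteq\R^d$ must be learned from $n$ observations. \citet{JHR20} proposed replacing (TP) by
\begin{align*}\tag{VBJCCP}
\text{minimize}&\quad \bar f_n(x):=\textstyle\int f(x,\xi)\,Q_n(d\xi)\\
\text{s.t.}&\quad Q_n\{\xi:g(x,\xi)\le 0\}\ge\beta,\quad x\in\cX,
\end{align*}
where $\beta\in(0,1)$ and $Q_n$ is a variational Bayes (VB) approximation to the posterior. Their Proposition 2.1 asserts that the optimal values and solution sets converge almost surely to those of (TP). Their Proposition 2.2 bounds the probability of accepting a fixed infeasible point by $C(\e_n^2+\eta_n^2)$. Here $\e_n\ge n^{-1/2}$ is a posterior contraction rate and $\eta_n$ is the variational error of \citet{ZG20}, so this bound is at best of order $1/n$.

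The strongest results we know for this problem are in the sequel, \citet{JHR23}. That paper allows dependent data and withdraws the almost sure claim. For $m=1$ it proves consistency in probability and a probabilistic rate for the optimal value, and it retains the feasibility bound above. Limit laws for other Bayesian optimal values, without posterior chance constraints, appear in \citet{WZZ18} and \citet{MSZ26}.

We return to the independent data of \citet{JHR20} and allow any $m$. Proposition~\ref{p:cons} proves almost sure consistency for an arbitrary variational family, under a testing condition and the requirement $\eta_n\to0$. Our main results, Propositions~\ref{p:value} and~\ref{p:sol}, identify the leading term of the error in regular problems. They give exact rates, both in distribution and almost surely, and show how often the chosen design satisfies the true constraints. Proposition~\ref{p:ld} replaces the polynomial feasibility bound by the optimal exponential rate in exponential families.

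Several of our tools are borrowed. The consistency proof combines the tests of \citet{S65} with the entropy inequality used by \citet{ZG20} and \citet{RS22}; see \citet{NWGA26} for consistency under a bounded variational gap. Gaussian approximations of VB posteriors are due to \citet{WB19}, \citet{HY19}, \citet{KR24} and \citet{SWGN25}. We prove the version we need as a lemma and do not count it among our contributions. The min--max form of our limit comes from classical sensitivity analysis \citep{Sh91,BS00}. The exponent in Proposition~\ref{p:ld} is the one known for maximum likelihood \citep{KK86}. What we add is the analysis of the variational joint chance constraint. Dependent data and growing dimension are not treated.

\section{The Variational Chance-Constrained Program}

Let $X_1,X_2,\dots$ be i.i.d.\ from $P_0=P_{\xi_0}$, where $P_\xi$ has density $p_\xi$. Write $\Pi$ for the prior and $\Pi_n$ for the posterior. Given a family $\cQ$, let $Q_n\in\cQ$ satisfy
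\begin{equation}\label{e:vb}
\KL(Q_n\|\Pi_n)\le\inf_{Q\in\cQ}\KL(Q\|\Pi_n)+1/n .
\end{equation}
Taking $\cQ$ to be all distributions covers the exact posterior. Throughout, $\cX$ is compact, $\Theta$ is open, $f$ and $g$ are continuous, and all selections are measurable. Vector inequalities are componentwise, and $c,C$ denote positive constants that do not depend on $n$ or the sample.

Let $\hat F_n$, $V_n$ and $\cS_n$ be the feasible set, value and solution set of (VBJCCP), with $V_n=\infty$ if $\hat F_n=\emptyset$. Let $V^*$ and $\cS^*$ be the value and solution set of (TP). Put
\[
G_n=\sup_{x\in\hat F_n}\max_i\,[g_i(x,\xi_0)]_+,\qquad
\bbD(\cS_n,\cS^*)=\sup_{x\in\cS_n}\inf_{y\in\cS^*}\|x-y\| .
\]
Thus $G_n$ is the worst violation among all accepted designs, including the optimizer. There are two difficulties in the analysis.

\begin{enumerate}[leftmargin=*]
\item \textit{Active constraints.} If $g_i(x,\xi_0)=0$, the probability $Q_n\{g(x,\xi)\le0\}$ need not converge. For example, take $\cX=[-1,1]$, $g=x^2+\xi$, $P_\xi=N(\xi,1)$, $\xi_0=0$, $\Pi=N(0,1)$ and $Q_n=\Pi_n$. Then $\hat F_n$ is empty exactly when $\Pi_n(\xi\le0)<\beta$, and the probability of this tends to $\beta$. Some form of strict feasibility is therefore needed.
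\item \textit{Locating the optimizer.} Moving a distance $n^{-1/2}$ along the active constraints changes the cost only at order $1/n$. To find the limit law of the optimizer we must know the increments of the constraint probability up to $o(n^{-1/2})$. This is finer than the error of the Gaussian approximation, and is the subject of Lemma~\ref{l:incr}.
\end{enumerate}

\subsection{Asymptotic properties of (VBJCCP)}

The assumptions are stated formally in Appendix~\ref{a:proofs}. The first result requires exponentially powerful tests, a family able to concentrate near $P_0$, and strictly feasible points of nearly optimal cost. It needs no differentiability or convexity.

\begin{proposition}\label{p:cons}
Under Assumptions~\ref{a:test}--\ref{a:slater}, almost surely $\cS_n\neq\emptyset$ for all large $n$, and
\[
|V_n-V^*|+G_n+\bbD(\cS_n,\cS^*)\to0 .
\]
If Assumption~\ref{a:fam} holds in its exponential form, then for each $\e>0$ this sum exceeds $\e$ with probability at most $C_\e e^{-c_\e n}$.
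\end{proposition}

Next suppose that the model is smooth, with Fisher information $I$, and that $\cQ$ factorizes over a fixed partition of the coordinates into blocks. Let $D$ be the block-diagonal part of $I$. So $D=\operatorname{diag}(I)$ for the mean-field family, and $D=I$ for the full Gaussian family and for the exact posterior. Let $\hx$ maximize the likelihood over a small fixed cube around $\xi_0$, and set
\[
Z_n=\sqrt n(\hx-\xi_0),\qquad Z\sim N(0,I^{-1}),\qquad W\sim N(0,D^{-1}).
\]
We require (TP) either to be convex with a Slater point, or to have interior solutions with independent active gradients. Solutions and multipliers need not be unique. Let $L=f+\lambda^Tg$, and let $\Lambda(x)$ be the set of Karush--Kuhn--Tucker multipliers at $x\in\cS^*$. With the $m\times d$ Jacobian $B(x)=\nabla_\xi g(x,\xi_0)$, define
\begin{gather*}
\cC(x)=\{s\in\R^m:\bbP(B(x)W\le s)\ge\beta\},\qquad \rho(x,\lambda)=\inf_{s\in\cC(x)}\lambda^Ts,\\
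\Psi_\theta(z)=\inf_{x\in\cS^*}\max_{\lambda\in\Lambda(x)}\big\{\nabla_\xi L(x,\lambda,\xi_0)^Tz+\theta\rho(x,\lambda)\big\},\qquad\theta\ge0 .
\end{gather*}
The number $\rho$ is the least cost of a safety margin that meets the limiting chance constraint.

\begin{proposition}\label{p:value}
Suppose Assumptions~\ref{a:test} and~\ref{a:model}--\ref{a:prog} hold.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\sqrt n(V_n-V^*)=\Psi_1(Z_n)+o(1+\|Z_n\|)$.
\item $\sqrt n(V_n-V^*)\Rightarrow\Psi_1(Z)$, and almost surely
\[
\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\,(V_n-V^*)=\max_{z^TIz\le1}\Psi_0(z).
\]
The same holds with $\liminf$ and $\min$.
\item If the envelope $M$ in Assumption~\ref{a:model} has a finite exponential moment, then
\[
\bbP_0\big(|V_n-V^*|+G_n>\e\big)\le Ce^{-cn\e^2}\qquad\text{for all }n\ge1,\ \e\in(0,1].
\]
\end{enumerate}
\end{proposition}

When the solution and multiplier are unique, the limit law is $N(\rho,\sigma^2)$ with $\sigma^2=\nabla_\xi L^TI^{-1}\nabla_\xi L$, and the almost sure constants are $\pm\sigma$. In that case $\beta$ and $\cQ$ affect only the mean of the limit.

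For the optimizer we assume a unique nondegenerate solution $x^*$ with active set $\cA$, and we drop the inactive coordinates of its multiplier $\lambda$. Write
\[
J=\nabla_xg_\cA(x^*,\xi_0),\qquad B=B_\cA(x^*),\qquad\psi(x,s)=\bbP(B_\cA(x)W\le s).
\]
We show that $\lambda^Ts$ has a unique minimizer $s^*$ subject to $\psi(x^*,s)\ge\beta$, and that $\lambda=\kappa\nabla_s\psi(x^*,s^*)$ for some $\kappa>0$. Put $b=-\kappa\nabla_x\psi(x^*,s^*)$. Let $h(z)$, an affine function of $z$, solve
\begin{equation}\label{e:qp}
\min_h\ \tfrac12h^T\nabla^2_{xx}L\,h+h^T(\nabla^2_{x\xi}L\,z+b)\quad\text{s.t.}\quad Jh+Bz+s^*=0,
\end{equation}
with derivatives evaluated at $(x^*,\lambda,\xi_0)$.

\begin{proposition}\label{p:sol}
Suppose Assumptions~\ref{a:test} and~\ref{a:model}--\ref{a:nondeg} hold, and let $x_n\in\cS_n$. Almost surely,
\begin{gather*}
\sqrt n(x_n-x^*)=h(Z_n)+o(1+\|Z_n\|),\\
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ \bbD(\cS_n,\cS^*)=\max_{z^TIz\le1}\|h(z)-h(0)\| .
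\end{gather*}
Moreover $\sqrt n(x_n-x^*)\Rightarrow h(Z)$, and
\begin{equation}\label{e:cover}
\bbP_0\big(x_n\text{ is feasible for (TP)}\big)\to\bbP(BZ\le s^*).
\end{equation}
If $D=I$, this limit equals $\beta$.
\end{proposition}

Appendix~\ref{a:mf} shows that under the mean-field family the limit in \eqref{e:cover} can be arbitrarily small, whatever $\beta$ is.

Our last result concerns a fixed infeasible design. Put $K(\xi)=\KL(P_\xi\|P_0)$ and $\Theta_x=\{\xi:g(x,\xi)\le0\}$.

\begin{proposition}\label{p:ld}
Let the model be an exponential family satisfying Assumption~\ref{a:exp}. Let $x\in\cX$ be infeasible for (TP), and suppose $\Theta_x$ is nonempty and is the closure in $\Theta$ of $\{\xi:g(x,\xi)<0\}$. Then
\[
\lim_{n\to\infty}\frac1n\log\bbP_0(x\in\hat F_n)=-\min_{\Theta_x}K .
\]
This exponent is optimal. If any rule accepts $x$ with probability tending to one under every $\zeta$ with $g(x,\zeta)<0$, then it accepts $x$ under $P_0$ with probability at least $\exp(-n\min_{\Theta_x}K-o(n))$.
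\end{proposition}

\appendix

\section{The Staffing Problem}

In the $M/M/c$ example of \citet{JHR20}, each observation is a pair of independent exponential times, with arrival rate $\xi_1$ and service rate $\xi_2$. The delay probability increases with the load $\xi_1/\xi_2$. So $c$ servers meet the service target when $\xi_1-r_c\xi_2\le0$, for a threshold $r_c<c$.

Take a product of gamma or inverse gamma priors, and let $\cQ$ consist of products of gamma laws. With $\phi(u)=u-1-\log u$ we have $\KL(P_\zeta\|P_\xi)=\sum_j\phi(\xi_j/\zeta_j)$. Hence $K$ has compact sublevel sets, and gamma laws with mean $\zeta_j$ and large shape verify the rest of Assumption~\ref{a:exp}.

The minimum of $\phi(u)+\phi(v)$ subject to $u/v=t$ is $\log\{(1+t)^2/(4t)\}$, which increases for $t>1$. If the true load $r_0$ exceeds $r_c$, Proposition~\ref{p:ld} therefore gives
\[
\bbP_0(c\text{ servers are accepted})=\left(\frac{4r_0r_c}{(r_0+r_c)^2}\right)^{n+o(n)} .
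\]

\section{Feasibility under the Mean-Field Family}\label{a:mf}

Let $P_\xi$ be bivariate normal with mean $\xi$, unit variances and correlation $\sigma_{12}$. Take $\xi_0=0$ and a Gaussian prior. Minimize $x_1+x_2$ over $[-1,1]^2$ subject to $\xi_1\le x_1$ and $-\xi_2\le x_2$. Proposition~\ref{p:sol} applies with $\lambda=(1,1)$.

For the mean-field family, $W$ has independent coordinates of variance $1-\sigma_{12}^2$. By uniqueness and symmetry, both coordinates of $s^*$ equal $s=(1-\sigma_{12}^2)^{1/2}\Phi^{-1}(\sqrt\beta)$, where $\Phi$ is the standard normal distribution function. The limit in \eqref{e:cover} is thus the $P_0$-probability of $(-\infty,s]\times[-s,\infty)$. It is about $0.52$ when $\beta=\sigma_{12}=0.9$. For any $\beta$ it tends to zero as $\sigma_{12}\to1$, since $s\to0$ and the two coordinates coincide in the limit. The full Gaussian family gives the limit $\beta$.

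\section{Proofs}\label{a:proofs}

We repeatedly use the Donsker--Varadhan inequality
\begin{equation}\label{e:dv}
\textstyle\int u\,dQ\le\KL(Q\|P)+\log\int e^u\,dP .
\end{equation}
Write $R_n(\xi)=\prod_{j\le n}(p_\xi/p_0)(X_j)$, $\bar R_n=\int R_n\,d\Pi$, $f_0=f(\cdot,\xi_0)$ and $g_0=g(\cdot,\xi_0)$.

\subsection{Proof of Proposition~\ref{p:cons}}

\begin{assumption}\label{a:test}
There is a continuous $\omega\ge1$ on $\Theta$ with $|f(x,\xi)|\le\omega(\xi)$. For each neighborhood $U$ of $\xi_0$ there are tests $\phi_n$ and constants $c_0,C>0$ such that, for large $n$,
\[
\bbE_0\phi_n\le Ce^{-c_0n},\qquad\int_{U^c}e^{c_0n\omega(\xi)}\,\bbE_\xi(1-\phi_n)\,\Pi(d\xi)\le C .
\]
\end{assumption}

\begin{assumption}\label{a:fam}
For each $\e>0$, some $Q\in\cQ$ has $\KL(Q\|\Pi)<\infty$ and $\int\KL(P_0\|P_\xi)\,Q(d\xi)<\e$. In the exponential form we also require $\bbE_0e^{aY_Q}<\infty$ for some $a>0$, where $Y_Q=\int\log(p_0/p_\xi)\,Q(d\xi)$.
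\end{assumption}

\begin{assumption}\label{a:slater}
$V^*=\inf\{f_0(x):x\in\cX,\ g_0(x)<0\}<\infty$.
\end{assumption}

For bounded $f$, Assumption~\ref{a:test} follows from the testing and sieve conditions of \citet{ZG20} with loss $n\|\xi-\xi_0\|^2$ and $\e_n\to0$. To interpret Assumption~\ref{a:fam}, recall that $\eta_n^2=n^{-1}\inf_{\cQ}\bbE_0\KL(Q\|\Pi_n)$. The chain rule gives
\[
\textstyle\bbE_0\KL(Q\|\Pi_n)+\KL\big(P_0^n\,\big\|\int P^n_\xi\,d\Pi\big)=\KL(Q\|\Pi)+n\int\KL(P_0\|P_\xi)\,dQ .
\]
If the prior charges every Kullback--Leibler neighborhood of $P_0$, the second term on the left is $o(n)$. Assumption~\ref{a:fam} is then equivalent to $\eta_n\to0$.

\begin{lemma}\label{l:test}
Under Assumption~\ref{a:test}, with $c=c_0/3$, the event $\mathcal T_n(U)=\{\int_{U^c}e^{cn\omega}R_n\,d\Pi\le e^{-cn}\}$ fails with probability at most $Ce^{-cn}$.
\end{lemma}
\begin{proof}
Since $\omega\ge1$, Fubini's theorem gives $\bbE_0[(1-\phi_n)\int_{U^c}e^{cn\omega}R_n\,d\Pi]\le Ce^{-2cn}$. Apply Markov's inequality and add $\bbE_0\phi_n$.
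\end{proof}

\begin{lemma}\label{l:det}
Under Assumption~\ref{a:slater}, with $\omega$ as above, for each $\e>0$ there is $\delta>0$ with the following property. If $\int_{\|\xi-\xi_0\|>\delta}\omega\,dQ_n\le\delta$, then $\cS_n\ne\emptyset$ and $|V_n-V^*|+G_n+\bbD(\cS_n,\cS^*)\le\e$.
\end{lemma}
\begin{proof}
It suffices to prove convergence for arbitrary laws $Q_n$ that satisfy the hypothesis with $\delta_n\to0$. Uniform continuity near $\cX\times\{\xi_0\}$ gives $\bar f_n\to f_0$ uniformly. Once $\delta_n<\beta$, each $x\in\hat F_n$ satisfies $g(x,\xi)\le0$ for some $\xi$ within $\delta_n$ of $\xi_0$. Hence $G_n\to0$.

Every strictly feasible point eventually lies in $\hat F_n$, so $\limsup V_n\le V^*$. The set $\hat F_n$ is closed by Fatou's lemma, and $\bar f_n$ is continuous by dominated convergence, so $\cS_n$ is eventually nonempty. Any cluster point of $x_n\in\cS_n$ is feasible for (TP) and costs at most $V^*$. It therefore lies in $\cS^*$, and compactness finishes the proof.
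\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cons}]
Fix $U$ and $\e>0$, and take $Q$ from Assumption~\ref{a:fam}. The negative part of $\log(p_0/p_\xi)$ has $P_0$-mean at most one, so $Y_Q$ is integrable with mean less than $\e$. Also
\[
\KL(Q\|\Pi_n)=\KL(Q\|\Pi)+\textstyle\sum_jY_Q(X_j)+\log\bar R_n .
\]
Apply \eqref{e:dv} to $Q_n$, $\Pi_n$ and $u=cn\omega1_{U^c}$, and use \eqref{e:vb}. On $\mathcal T_n(U)$ we get
\[
cn\int_{U^c}\omega\,dQ_n\le\KL(Q\|\Pi)+\sum_jY_Q(X_j)+1+\log(\bar R_n+1).
\]
Markov's inequality gives $\bbP_0(\bar R_n>e^{n\e})\le e^{-n\e}$. By Lemma~\ref{l:test}, the Borel--Cantelli lemma and the strong law, the right side is almost surely at most $2n\e+O(1)$. In the exponential form, Chernoff's inequality shows that this bound fails with exponentially small probability. Since $c$ does not depend on $\e$, both claims follow from Lemma~\ref{l:det}.
\end{proof}

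\subsection{Proof of Proposition~\ref{p:value}}

\begin{assumption}\label{a:model}
On a neighborhood of $\xi_0$, the prior has a positive $C^1$ density $\pi$, and $\ell_\xi(y)=\log p_\xi(y)$ is $C^3$ in $\xi$. Its partial derivatives of orders one to three are bounded there by $M(y)$, with $\bbE_0M^2<\infty$. At $\xi_0$ we have $\bbE_0\nabla\ell=0$ and $\bbE_0\nabla\ell\nabla\ell^T=-\bbE_0\nabla^2\ell=I\succ0$.
\end{assumption}

\begin{assumption}\label{a:block}
Every member of $\cQ$ is a product over the blocks, and one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\cQ$ contains all block-diagonal Gaussians conditioned on axis-parallel cubes in $\Theta$.
\item $\Theta=\R^d$, $\cQ$ contains all block-diagonal Gaussians, and $\Pi$ has a density with $|\log\pi(\xi)|+|\ell_\xi(y)-\ell_{\xi_0}(y)|\le M(y)e^{C\|\xi\|^2}$ for all $\xi,y$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:prog}
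(TP) is feasible, $f$ and $g$ are $C^2$ on a neighborhood of $\cX\times\Theta$, and $\|\nabla_xf\|\le\omega$. In addition, one of the following holds.
\begin{itemize}
\item[(C)] $\cX$, $f_0$ and the components of $g_0$ are convex, and $g_0(y)<0$ for some $y\in\cX$.
\item[(L)] Each $x\in\cS^*$ is interior to $\cX$, and the active gradients of $g_0$ at $x$ are linearly independent.
\end{itemize}
\end{assumption}

Explicitly, $\Lambda(x)$ consists of the $\lambda\ge0$ with $\lambda^Tg_0(x)=0$ and $\nabla_xL(x,\lambda,\xi_0)^T(y-x)\ge0$ for all $y\in\cX$. Under (C) this is the dual solution set. Under (L) it is a singleton. In both cases it is nonempty, compact, convex, and bounded uniformly over $\cS^*$. (Under (L), normalizing an unbounded sequence of multipliers would contradict independence at a limit point.)

Let $\bar\ell_n(\xi)=n^{-1}\sum_j\ell_\xi(X_j)$ and $H_n=-\nabla^2\bar\ell_n(\hx)$. Let $D_n$ be the block-diagonal part of $H_n$, and let $\Gamma_n=N(0,D_n^{-1})$, with density $\gamma_n$. A tilde denotes a law expressed in the variable $w=\sqrt n(\xi-\hx)$. The Hellinger distance is normalized by $d_H^2=\int(\sqrt p-\sqrt q)^2$, so that $d_H^2\le\KL$.

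\begin{lemma}\label{l:bvm}
Under Assumptions~\ref{a:test}, \ref{a:model} and~\ref{a:block}, there are a cube $U$ centered at $\xi_0$, an integer $n_0$, and events $\Omega_n$ that almost surely occur for all large $n$, such that the following holds. On $\Omega_n$, for $n\ge n_0$, we have $\|\hx-\xi_0\|\le C\|\nabla\bar\ell_n(\xi_0)\|$ and
\[
d_H^2(\tilde Q_n,\Gamma_n)+\int_{U^c}\omega\,dQ_n+\Big\|\int_U(\xi-\hx)\,dQ_n\Big\|+\int_U\|\xi-\hx\|^2dQ_n\le\frac Cn .
\]
If $M$ has an exponential moment, then $\bbP_0(\Omega_n^c)\le Ce^{-cn}$.
\end{lemma}
\begin{proof}
\emph{Localization.} Let $\iota$ be the least eigenvalue of $I$, and let $U=\xi_0+[-r,r]^d$. Let $\Omega_n$ be the part of $\mathcal T_n(U)$ on which
\[
\textstyle n^{-1}\sum_jM(X_j)\le\bbE_0M+1,\qquad\|\nabla^2\bar\ell_n(\xi_0)+I\|\le\iota/4,\qquad\|\nabla\bar\ell_n(\xi_0)\|\le\iota r/8 .
\]
The claims about the occurrence of $\Omega_n$ follow from Lemma~\ref{l:test}, the strong law and Chernoff's inequality.

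Work on $\Omega_n$. For small $r$, the spectrum of $-\nabla^2\bar\ell_n$ lies in $[\iota/2,2\|I\|]$ throughout $U$. So the maximizer on $U$ satisfies $\|\hx-\xi_0\|\le4\|\nabla\bar\ell_n(\xi_0)\|/\iota\le r/2$ and is stationary. Also $H_n\succeq aD_n$ with $a=\iota/(4\|I\|)$.

On $U_n=\sqrt n(U-\hx)$, the density of $\tilde\Pi_n$ is proportional to $\exp(-\frac12w^TH_nw+\varrho(w))$, where $|\varrho(w)|\le C(\|w\|+\|w\|^3)/\sqrt n$ with $C$ independent of $r$. Put $\varrho=0$ off $U_n$. Fix $r$ so small that $2|\varrho|/a\le\iota(1+\|w\|^2)/8$. Then
\begin{equation}\label{e:rem}
\int\varrho^2e^{2|\varrho|/a}d\Gamma_n\le\frac Cn,\qquad
k_n:=\log\frac{\int_{U_n}e^{-w^TH_nw/2+\varrho}\,dw}{\int e^{-w^TD_nw/2}\,dw}=O(1).
\end{equation}
As $R_n(\hx)\ge1$, we have $\bar R_n\ge n^{-d/2}/C$. Hence $\int_{U^c}e^{cn\omega}d\Pi_n\le C/n$.

\emph{An upper bound on the divergence.} A superscript $U$ denotes conditioning on $U$, or on $U_n$ after rescaling. This preserves the product structure. The matrix $H_n-D_n$ has zero diagonal blocks. So every block product $\nu$ on $U_n$, with mean $\mu$, satisfies
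\begin{equation}\label{e:id}
\KL(\nu\|\tilde\Pi_n^U)=\KL(\nu\|\Gamma_n)+\tfrac12\mu^T(H_n-D_n)\mu-\textstyle\int\varrho\,d\nu+k_n .
\end{equation}
Taking $\nu=\Gamma_n^U$ and using Gaussian tail bounds gives $\KL(\Gamma_n^U\|\tilde\Pi_n)\le k_n-\int\varrho\,d\Gamma_n+C/n$. This is an admissible competitor in case (a).

In case (b) use $\Gamma_n$ instead. The contribution of $U_n$ to $\KL(\Gamma_n\|\tilde\Pi_n)$ is at most $\KL(\Gamma_n^U\|\tilde\Pi_n)$. Off $U_n$ the log density ratio is at most $Cne^{C\|w\|^2/n}$, so the remaining contribution is exponentially small. In either case,
\[
\KL(Q_n\|\Pi_n)\le k_n-\textstyle\int\varrho\,d\Gamma_n+C/n\le C .
\]
Now \eqref{e:dv} gives $\int_{U^c}\omega\,dQ_n\le C/n$. The chain rule gives $Q_n(U)\KL(Q_n^U\|\Pi_n^U)\le\KL(Q_n\|\Pi_n)$. So the displayed bound also holds for $\KL(Q_n^U\|\Pi_n^U)$, with a larger $C$.

\emph{Conclusion.} Take $\nu=\tilde Q_n^U$ and $\Delta=\KL(\nu\|\Gamma_n)$. Inequality \eqref{e:dv} with $u=\mu^TD_nw$ gives $\frac12\mu^TD_n\mu\le\Delta$. Hence the first two terms on the right of \eqref{e:id} sum to at least $a\Delta$; compare the relaxed triangle inequality of \citet{HY19}. It follows that
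\[
a\Delta\le\int\varrho\,d\nu-\int\varrho\,d\Gamma_n+\frac Cn\le\frac a2\Delta+\frac Cn .
\]
The last step uses \eqref{e:dv} with $u=2\varrho/a$, the bound $e^u\le1+u+u^2e^{|u|}$, and \eqref{e:rem}. Thus $\Delta\le C/n$ and $\|\mu\|\le C/\sqrt n$. Taking $u=\iota\|w\|^2/8$ in \eqref{e:dv} bounds the second moment of $\nu$. Finally, $d_H^2(\tilde Q_n,\nu)\le2Q_n(U^c)$.
\end{proof}

Almost surely $\hx\to\xi_0$ and $D_n\to D$, and the likelihood equation gives $Z_n=(I^{-1}+o(1))\sqrt n\nabla\bar\ell_n(\xi_0)$. Hence $Z_n\Rightarrow Z$. By the multivariate law of the iterated logarithm, $Z_n/\sqrt{2\log\log n}$ is almost surely bounded, with cluster set $\{z:z^TIz\le1\}$.

For the almost sure statements, fix a sample path with these properties on which $\Omega_n$ eventually occurs. Expand $f$ and $\nabla_xf$ in $\xi$ about $\hx$. Lemma~\ref{l:bvm} gives, uniformly in $x$,
\begin{equation}\label{e:obj}
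\bar f_n(x)=f(x,\hx)+O(1/n),\qquad\textstyle\int\nabla_xf(x,\xi)\,dQ_n=\nabla_xf(x,\hx)+o(n^{-1/2}).
\end{equation}
For the second estimate, the remainder on $U$ is at most $\e\|\xi-\hx\|+C_\e\|\xi-\hx\|^2$ for every $\e>0$. The lemma also shows that, whenever $x_n\to x$ in $\cX$,
\begin{equation}\label{e:weak}
\sqrt n\,\{g(x_n,\xi)-g(x_n,\hx)\}\Rightarrow B(x)W\quad\text{under }\xi\sim Q_n .
\end{equation}

\begin{lemma}\label{l:sens}
Under Assumption~\ref{a:prog}, let $x\in\cS^*$, $u\in\R^m$ and $\chi_x(u)=\max_{\lambda\in\Lambda(x)}\lambda^Tu$.
\begin{enumerate}[label=(\roman*)]
\item If $x_n\to x$ in $\cX$, $t_n\to0^+$ and $g_0(x_n)+t_nu\le o(t_n)$, then $f_0(x_n)\ge V^*+t_n\chi_x(u)-o(t_n)$.
\item For each $\e>0$ there is $v$ such that, for all small $t>0$, the point $y=x+tv$ lies in $\cX$ and satisfies $g_0(y)+tu\le0$ and $f_0(y)\le V^*+t(\chi_x(u)+\e)$.
\end{enumerate}
\end{lemma}
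\begin{proof}
(i) Under (C), use $V^*\le f_0(x_n)+\lambda^Tg_0(x_n)$. Under (L), choose $v$ with $\nabla g_{0,i}(x)^Tv=u_i-\e$ for all active $i$. Then $x_n+t_nv$ is eventually feasible, so $V^*\le f_0(x_n)-t_n\lambda^T(u-\e\one)+o(t_n)$. Let $\e\to0$.

(ii) Minimize $\nabla f_0(x)^Tv$ over the convex cone $\bigcup_{t>0}t(\cX-x)$, subject to $\nabla g_{0,i}(x)^Tv+u_i\le0$ for active $i$. This problem has a strictly feasible point. By Lagrange duality its value is $\chi_x(u)$, and strictly feasible points approach that value. Take such a point within $\e/2$ and expand to first order.
\end{proof}

Part (ii) implies Assumption~\ref{a:slater}. So Lemmas~\ref{l:det} and~\ref{l:bvm} show that $\cS_n$ is eventually nonempty and $\bbD(\cS_n,\cS^*)\to0$.

\begin{proof}[Proof of Proposition~\ref{p:value}]
\emph{Preliminaries.} The sets $\cC(x)$ are convex, because Gaussian measures are log-concave \citep{P73}. Uniformly in $x$, they contain $C\one$ and lie in $\{s\ge-C\one\}$. Hence $\rho$ is bounded, and $\Psi_\theta(z)$ is Lipschitz and positively homogeneous in $(\theta,z)$. Since $\Lambda(x)$ is compact and convex, the minimax theorem gives
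\begin{equation}\label{e:mm}
\Psi_\theta(z)=\inf_{x\in\cS^*}\inf_{s\in\cC(x)}\big\{\nabla_\xi f(x,\xi_0)^Tz+\chi_x(B(x)z+\theta s)\big\}.
\end{equation}
Also, for $s\in(-\infty,\infty]^m$ and $\e>0$,
\begin{equation}\label{e:strict}
\bbP(B(x)W\le s)\ge\beta\quad\Longrightarrow\quad\bbP(B(x)W<s+\e\one)>\beta .
\end{equation}
Indeed, the first event corresponds to a nonempty closed subset of $\R^d$ and the second to an open superset. By connectedness, either both are $\R^d$ or their difference is open and nonempty.

\emph{Part (i).} Put $t_n=(1+\|Z_n\|)/\sqrt n\to0$. Pass to any subsequence on which $(1,Z_n)/(1+\|Z_n\|)\to(\theta,z)$. It suffices to show that $(V_n-V^*)/t_n\to\Psi_\theta(z)$ there. By \eqref{e:obj}, for $x_n\to x$,
\[
\bar f_n(x_n)=f_0(x_n)+t_n\nabla_\xi f(x,\xi_0)^Tz+o(t_n),\qquad g(x_n,\hx)=g_0(x_n)+t_nB(x)z+o(t_n).
\]
The point $x_n$ is accepted exactly when the vector in \eqref{e:weak} is at most $s_n:=-\sqrt n\,g(x_n,\hx)$ with $Q_n$-probability at least $\beta$.

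For the upper bound, fix $x\in\cS^*$, $s\in\cC(x)$ and $\e>0$. Apply Lemma~\ref{l:sens}(ii) with $u=B(x)z+\theta s+2\e\one$, and set $x_n=x+t_nv$. Then, for large $n$,
\[
s_n\ge(1+\|Z_n\|)(\theta s+2\e\one-o(1))\ge s+\e\one .
\]
By \eqref{e:weak}, \eqref{e:strict} and the portmanteau theorem, $x_n\in\hat F_n$ eventually. Therefore $\limsup(V_n-V^*)/t_n\le\nabla_\xi f(x,\xi_0)^Tz+\chi_x(u)+\e$. Let $\e\to0$ and use \eqref{e:mm}.

For the lower bound, take $x_n\in\cS_n$. Along a further subsequence realizing the lower limit, $x_n\to x\in\cS^*$ and $s_n\to\bar s\in[-\infty,\infty]^m$. Feasibility and \eqref{e:weak} show that no coordinate of $\bar s$ is $-\infty$, and that $\bbP(B(x)W\le\bar s)\ge\beta$. By \eqref{e:strict}, the vector $s'=\min(\bar s,N\one)+\e\one$ lies in $\cC(x)$ for large $N$. Eventually $s_n\ge s'-2\e\one$, so
\[
g_0(x_n)+t_n\{B(x)z+\theta(s'-2\e\one)\}\le o(t_n).
\]
Lemma~\ref{l:sens}(i) and \eqref{e:mm} give $\liminf(V_n-V^*)/t_n\ge\Psi_\theta(z)-C\e$. Let $\e\to0$.

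\emph{Part (ii).} This follows from (i) and the limit theorems for $Z_n$, since $\Psi_1-\Psi_0$ is bounded.

\emph{Part (iii).} Let $V(t)=\min\{f_0(x):x\in\cX,\ g_0(x)\le t\one\}$. Then $|V(t)-V^*|\le C|t|$ for small $|t|$. For $t<0$ this is Lemma~\ref{l:sens}(ii). For $t>0$, apply Lemma~\ref{l:sens}(i) to convergent sequences of minimizers as $t\to0$.

On $\Omega_n$, for $n$ beyond a fixed integer, Lemma~\ref{l:bvm} and Chebyshev's inequality show that $\{\xi\in U:\|\xi-\xi_0\|\le Ct_n\}$ has $Q_n$-mass greater than $\max(\beta,1-\beta)$. Since $g$ is uniformly Lipschitz in $\xi\in U$,
\[
\{g_0\le-Ct_n\one\}\subseteq\hat F_n\subseteq\{g_0\le Ct_n\one\}.
\]
The lemma also gives $\sup_\cX|\bar f_n-f_0|\le Ct_n$. So whenever $t_n$ is below a fixed constant,
\[
|V_n-V^*|+G_n\le Ct_n\le C\big(n^{-1/2}+\|\nabla\bar\ell_n(\xi_0)\|\big).
\]
Bernstein's inequality and the bound on $\bbP_0(\Omega_n^c)$ prove the claim for $C/\sqrt n\le\e\le\e_0$, with $\e_0$ a constant. Adjusting $c$ and $C$ covers the other values of $n$ and $\e$.
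\end{proof}

\subsection{Proof of Proposition~\ref{p:sol}}

\begin{assumption}\label{a:nondeg}
Condition (L) holds, $\cS^*=\{x^*\}$, $\cA\ne\emptyset$, and $\lambda_i>0$ for $i\in\cA$. The matrix $\nabla_{xx}^2L$ is positive definite on $\ker J$, and $B$ has full row rank.
\end{assumption}

For $x$ near $x^*$, $\psi(x,\cdot)$ is a nondegenerate normal distribution function. Hence $\psi$ is $C^1$ and $\nabla_s\psi>0$. Such distribution functions are strictly log-concave \citep{P73}. The set $\{s:\psi(x^*,s)\ge\beta\}$ is closed and bounded below, and $\lambda>0$, so a minimizer $s^*$ exists. Every minimizer has $\psi(x^*,s^*)=\beta$, and strict log-concavity then gives uniqueness. The Lagrange condition gives $\kappa$.

Keep the sample path fixed, and define
\begin{align*}
s_n(x)&=-\sqrt n\,g_\cA(x,\hx),&B_n(x)&=\nabla_\xi g_\cA(x,\hx),\\
\beta_n(x)&=Q_n\{g(x,\xi)\le0\},&\psi_n(x,s)&=\Gamma_n\{w:B_n(x)w\le s\}.
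\end{align*}
Since $g$ is $C^2$ and $D_n\to D$, we have $\psi_n\to\psi$ in $C^1$ near $(x^*,s^*)$. The next lemma shows that the error in approximating $\beta_n$ by $\psi_n$ cancels in increments.

\begin{lemma}\label{l:incr}
If $x_n,y_n\to x^*$ and $s_n(x_n),s_n(y_n)\to s^*$, then
\[
\beta_n(y_n)-\beta_n(x_n)=\psi_n(y_n,s_n(y_n))-\psi_n(x_n,s_n(x_n))+o(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
We first absorb the curvature of the constraints into the measure. Let $q_i(w)=\frac12w^T\nabla^2_{\xi\xi}g_i(x^*,\xi_0)w$ for $i\in\cA$, and let $B^+$ be a right inverse of $B$. Put
\[
T_n(w)=w+n^{-1/2}B^+q(w),\qquad\nu_n=\tilde Q_n\circ T_n^{-1},\qquad O_n=\{\|w\|\le\log n\}.
\]
On $O_n$, the map $T_n-\mathrm{id}$ has Lipschitz constant $o(1)$. So for large $n$, $T_n$ is injective there, $\|w\|\le2\|T_n(w)\|$, and $T_n(O_n)\supseteq\frac12O_n$. On $O_n$ we also have
\[
\check\gamma_n(w):=\gamma_n(T_n(w))\det\nabla T_n(w)=\gamma_n(w)\big\{1+O\big((1+\|w\|^3)/\sqrt n\big)\big\}.
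\]
Both $\gamma_n$ and $\check\gamma_n$ have integral $1-O(1/n)$ over $O_n$, and $\int_{O_n}(\sqrt{\gamma_n}-\sqrt{\check\gamma_n})^2=O(1/n)$. By a change of variables, the Hellinger affinity of $\Gamma_n\circ T_n^{-1}$ and $\Gamma_n$ is at least $\int_{O_n}\sqrt{\gamma_n\check\gamma_n}=1-O(1/n)$. Since mappings contract $d_H$, Lemma~\ref{l:bvm} gives $d_H(\nu_n,\Gamma_n)=O(n^{-1/2})$. By Cauchy--Schwarz, for every Borel set $E$,
\begin{equation}\label{e:small}
\nu_n(E)\le2\Gamma_n(E)+C/n,\qquad|\nu_n-\Gamma_n|(E)\le C\sqrt{\Gamma_n(E)/n}+C/n .
\end{equation}
In the same way, $\tilde Q_n(O_n^c)=O(1/n)$.

On $O_n$ the inactive constraints hold for large $n$. Because $B_n(x_n)B^+$ tends to the identity, uniformly on $O_n$,
\[
\sqrt n\,g_\cA(x_n,\hx+w/\sqrt n)=B_n(x_n)T_n(w)-s_n(x_n)+o(n^{-1/2})\|w\|^2 .
\]
Let $E_n(x)=\{v:B_n(x)v\le s_n(x)\}$. Suppose $w\in O_n$ satisfies exactly one of the conditions $g(x_n,\hx+w/\sqrt n)\le0$ and $T_n(w)\in E_n(x_n)$. Then $T_n(w)$ lies in
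\[
\bigcup_{i\in\cA}\big\{v:|(B_n(x_n)v-s_n(x_n))_i|\le\delta_n\|v\|^2\big\},\qquad\delta_n=o(n^{-1/2}).
\]
The rows of $B_n(x_n)$ stay away from zero. So this set meets the shell $k-1\le\|v\|<k$ in volume at most $C\delta_nk^{d+1}$, and its $\Gamma_n$-measure is $O(\delta_n)$. By \eqref{e:small}, $\beta_n(x_n)=\nu_n(E_n(x_n))+o(n^{-1/2})$. The same holds for $y_n$.

The error in the lemma is therefore at most $|\nu_n-\Gamma_n|(E_n(x_n)\triangle E_n(y_n))+o(n^{-1/2})$. The indicators of both sets converge almost everywhere to that of $\{Bv\le s^*\}$, so their symmetric difference has $\Gamma_n$-measure $o(1)$. Apply \eqref{e:small} once more.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sol}]
We already know that $x_n\to x^*$.

\emph{Step 1: the margins converge.} By \eqref{e:weak}, $s_n:=s_n(x_n)$ is bounded below. Fix $s'=s^*+\e\one$. Since $J$ is onto and $s_n/\sqrt n\to0$, the implicit function theorem gives $y_n\to x^*$ with $s_n(y_n)=s'$ and $\|y_n-x_n\|\le C\|s_n-s'\|/\sqrt n$. We have $\beta_n(y_n)\to\psi(x^*,s')>\beta$, so $y_n$ is eventually accepted. By \eqref{e:obj} and $\nabla f_0(x^*)=-J^T\lambda$,
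\[
0\le\sqrt n\{\bar f_n(y_n)-\bar f_n(x_n)\}=\lambda^T(s'-s_n)+o(\|s_n-s'\|).
\]
As $\lambda>0$, the sequence $s_n$ is bounded. Each cluster point $s$ has $\psi(x^*,s)\ge\beta$ and, letting $\e\to0$, $\lambda^Ts\le\lambda^Ts^*$. Hence $s_n\to s^*$.

\emph{Step 2: the tangential gradient.} Let $J_n=\nabla_xg_\cA(x_n,\hx)$. Let $\mathsf P_n\to\mathsf P$ be the orthogonal projections onto $\ker J_n$ and $\ker J$. Write
\[
\nabla_xf(x_n,\hx)=u_n-J_n^T\lambda_n,\qquad u_n\in\ker J_n,
\]
so that $u_n\to0$ and $\lambda_n\to\lambda$. We claim that $\sqrt n\,u_n\to-\mathsf Pb$.

Fix $v\in\ker J$, $\tau\in\R$, and $v_0$ with $Jv_0=-\one$. Put $y_n=x_n+n^{-1/2}\mathsf P_nv+n^{-1}\tau v_0$. Let $g''$ be the vector with entries $v^T\nabla^2g_{0,i}(x^*)v$, $i\in\cA$. Taylor's formula gives $\sqrt n\{s_n(y_n)-s_n\}\to\tau\one-\frac12g''$. By Lemma~\ref{l:incr},
\[
\kappa\sqrt n\{\beta_n(y_n)-\beta_n(x_n)\}\to-b^Tv+\tau\lambda^T\one-\tfrac12\lambda^Tg'' .
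\]
If $\tau$ makes this limit positive, then $y_n$ is eventually accepted. In that case \eqref{e:obj} gives
\[
0\le n\{\bar f_n(y_n)-\bar f_n(x_n)\}=\sqrt n\,u_n^Tv+\tau\lambda^T\one+\tfrac12v^T\nabla^2f_0(x^*)v+o(1).
\]
Taking the infimum over such $\tau$ yields
\[
\liminf_n\,(\sqrt n\,u_n+b)^Tv\ge-\tfrac12v^T\nabla_{xx}^2L\,v .
\]
Replace $v$ by $\pm\e v$, divide by $\e$, and let $\e\to0$. This shows that $\mathsf P(\sqrt n\,u_n+b)\to0$. Since $u_n-\mathsf Pu_n=(\mathsf P_n-\mathsf P)u_n=o(\|u_n\|)$, the claim follows.

\emph{Step 3: linearization.} We have shown that
\[
\nabla_xL(x_n,\lambda_n,\hx)=-\frac{\mathsf Pb+o(1)}{\sqrt n},\qquad g_\cA(x_n,\hx)=-\frac{s^*+o(1)}{\sqrt n}.
\]
The map $(\nabla_xL,g_\cA)$ is $C^1$ and vanishes at $(x^*,\lambda,\xi_0)$. Its Jacobian in $(x,\lambda)$ is nonsingular there by Assumption~\ref{a:nondeg}. The linearized equations are the optimality conditions of \eqref{e:qp}, because $b-\mathsf Pb$ lies in the range of $J^T$ and changes only the multiplier. The implicit function theorem gives $\sqrt n(x_n-x^*)=h(Z_n)+o(1+\|Z_n\|)$. This holds for every choice of $x_n\in\cS_n$, so both limit theorems follow from those for $Z_n$.

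Finally, $\sqrt n\,g_\cA(x_n,\xi_0)=-s^*-BZ_n+o(1+\|Z_n\|)$, and the inactive constraints eventually hold. Since $BZ$ is symmetric and has a density, \eqref{e:cover} follows. When $D=I$ the limit is $\psi(x^*,s^*)=\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:ld}}

\begin{assumption}\label{a:exp}
$p_\xi(y)=\exp\{\xi^T\mathsf T(y)-A(\xi)\}$ is a minimal exponential family whose natural parameter space is the open set $\Theta$. The sublevel sets of $K$ are compact subsets of $\Theta$. Assumption~\ref{a:fam} holds with every $\zeta\in\Theta$ in place of $\xi_0$; its exponential form is not required.
\end{assumption}

Let $\bar{\mathsf T}_n=n^{-1}\sum_j\mathsf T(X_j)$. The map $\nabla A$ is a homeomorphism of $\Theta$ onto an open set.

\begin{lemma}\label{l:unif}
Let $\mathcal K\subset\Theta$ be compact, and let $E\subset\Theta\setminus\mathcal K$ be closed in $\Theta$. Then $Q_n(E)\to0$ uniformly over samples with $\bar{\mathsf T}_n\in\nabla A(\mathcal K)$.
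\end{lemma}
\begin{proof}
Choose $r>0$ so that the closed $r$-neighborhood of $\mathcal K$ lies in $\Theta\setminus E$. The function
\[
\KL(P_\zeta\|P_\xi)=A(\xi)-A(\zeta)-\nabla A(\zeta)^T(\xi-\zeta)
\]
is continuous, convex in $\xi$, and zero only at $\xi=\zeta$. So for some $\delta>0$ it is at least $\delta\|\xi-\zeta\|/r$ whenever $\zeta\in\mathcal K$ and $\|\xi-\zeta\|\ge r$.

If $\bar{\mathsf T}_n=\nabla A(\zeta)$, then $\KL(Q\|\Pi_n)$ equals $\KL(Q\|\Pi)+n\int\KL(P_\zeta\|P_\xi)\,dQ$ plus a constant. Hence \eqref{e:vb} gives
\[
\delta\,Q_n(E)\le n^{-2}+\inf_{Q\in\cQ}\Big\{n^{-1}\KL(Q\|\Pi)+\int\KL(P_\zeta\|P_\xi)\,Q(d\xi)\Big\}.
\]
If the integral is finite at one $\zeta\in\mathcal K$, the growth bound makes $\xi$, and then $A(\xi)$, integrable under $Q$. The integral is then continuous in $\zeta$. So the infimum is upper semicontinuous on $\mathcal K$. It decreases pointwise to zero by Assumption~\ref{a:exp}, and Dini's theorem makes the convergence uniform.
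\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ld}]
Fix $0<k<\min_{\Theta_x}K$, and let $O=\nabla A(\{K<k\})$. Apply Lemma~\ref{l:unif} with $\mathcal K=\{K\le k\}$ and $E=\Theta_x$. For large $n$, it shows that $x\in\hat F_n$ implies $\bar{\mathsf T}_n\notin O$.

Cram\'er's rate function for $\bar{\mathsf T}_n$ is convex and equals $K(\zeta)$ at $\nabla A(\zeta)$. It vanishes at $\nabla A(\xi_0)\in O$ and, by compactness of $\mathcal K$, equals $k$ on $\partial O$. It is therefore at least $k$ on the closed set $O^c$. Cram\'er's theorem gives $\limsup n^{-1}\log\bbP_0(x\in\hat F_n)\le-k$. Letting $k\uparrow\min_{\Theta_x}K$ proves the upper bound.

Now let $g(x,\zeta)<0$, and let $E_n$ be events determined by $X_1,\dots,X_n$ with $\bbP_\zeta(E_n)\to1$. The data processing inequality gives
\[
nK(\zeta)\ge\bbP_\zeta(E_n)\log\frac1{\bbP_0(E_n)}-\log2,
\]
so $\liminf n^{-1}\log\bbP_0(E_n)\ge-K(\zeta)$. Such $\zeta$ are dense in $\Theta_x$, which proves the optimality claim.

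This bound applies to $E_n=\{x\in\hat F_n\}$. To see that $\bbP_\zeta(E_n)\to1$, use the law of large numbers and Lemma~\ref{l:unif}, with $\mathcal K$ a small closed ball around $\zeta$ and $E=\Theta\setminus\{g(x,\cdot)<0\}$. This gives the matching lower bound.
\end{proof}

\end{document}
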